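# Hardness theorems for quasi-concave and homothetic nonparametric least squares

Claude

*Autonomous unpublished manuscript*

**Summary** The representation theorem of Kuosmanen (2008) reduces least-squares regression over increasing concave functions to a convex quadratic program. That paper proposes two extensions: relaxing concavity to quasi-concavity, and imposing homotheticity. We show that both are NP-hard in the worst case with only two regressors. For quasi-concavity, hardness holds for distinct design points and polynomially bounded integer data. For any fixed number $m$ of regressors and any $\delta>0$, a linear program yields a quasi-concave fit whose sum of squares is within a factor $m+\delta$ of the minimum. This factor has the right order: $\lfloor m/2\rfloor-1-\delta$ is NP-hard to achieve when $m\ge 6$. Homothetic regression is NP-hard with or without concavity. Without concavity, every constant approximation factor is NP-hard under the unique games conjecture.

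**Keywords:** *Computational complexity*, *Homotheticity*, *Nonparametric methods*, *Quasi-concavity*, *Shape constraints*.

## 1. INTRODUCTION

Shape-constrained regression allows the axioms of production theory to take the place of a functional form. Its usefulness depends on which axioms can be imposed at a reasonable computational cost. Kuosmanen (2008) showed that convex nonparametric least squares (CNLS), which imposes monotonicity and concavity, is a convex quadratic programming (QP) problem for any number of regressors. Linear homogeneity can be added by deleting the intercepts. The same paper lists quasi-concavity (Section 2) and homotheticity (Section 6) as topics for further work.

Later research has explored both directions. Isotonic regression, which drops concavity altogether, is again a convex QP (see Keshvari and Kuosmanen, 2013, and Kuosmanen et al., 2026). Yagi et al. (2019) estimate technologies with convex isoquants by an iterative procedure. Closest to our subject, Mukherjee et al. (2024) characterize the quasi-convex least-squares estimator and compute it by mixed-integer quadratic optimization. To our knowledge, three questions have remained open:

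(1) Can the quasi-concave estimator be computed in polynomial time, at least with two regressors?

(2) If not, how closely can its sum of squares be approached?

(3) Is homotheticity as easy to impose as homogeneity?

Computational geometry gives some reason for optimism about the first question. Fitting one upper level set amounts to finding a convex region that encloses points of maximum total weight. That problem is NP-hard in three dimensions and hard to approximate in four (Abam et al., 2022). In the plane, however, it can be solved in cubic time (Bautista-Santiago et al., 2011).

This paper shows that the planar regression problem is nevertheless NP-complete. The difficulty comes from the requirement that different isoquants must not cross. We answer the second question up to a constant factor and the third in the negative. With one regressor all these problems are convex QPs, so two regressors is the exact threshold of hardness.

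Section 2 states the main theorem, Section 3 treats approximation, and Section 4 treats homotheticity. Section 5 discusses the scope of the results. Appendix A contains the proofs.

## 2. THE HARDNESS THEOREM

Let $(\mathbf x_i,y_i)\in\mathbb Q^m\times\mathbb Q$, $i=1,\dots,n$, be the data. The design $\mathbf X$ is the list of the $\mathbf x_i$. Throughout, 'increasing' means weakly increasing in each argument. Let $Q$ be the class of continuous increasing functions $f:\mathbb R^m\to\mathbb R$ whose upper level sets are convex. We study

$$s_Q^2=\min_{f\in Q}\sum_{i=1}^n (y_i-f(\mathbf x_i))^2. \tag{2.1}$$

This value lies between the sums of squares of isotonic regression and of CNLS.

The first step of the CNLS approach does carry over: problem (2.1) has a piece-wise linear representor. The criterion below is essentially that of Hanoch and Rothschild (1972) and Mukherjee et al. (2024), and kinked majorants like those in (2.3) are used by Haskell et al. (2018).

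LEMMA 2.1. A vector $\boldsymbol\theta\in\mathbb R^n$ equals $(f(\mathbf x_1),\dots,f(\mathbf x_n))$ for some $f\in Q$ if and only if

$$\mathbf x_i\notin \operatorname{conv}\{\mathbf x_h:\theta_h>\theta_i\}+\mathbb R^m_+\qquad\forall i=1,\dots,n. \tag{2.2}$$

In that case one may take

$$f(\mathbf x)=\min_i\big[\theta_i+\max\{0,\boldsymbol\beta_i'(\mathbf x-\mathbf x_i)\}\big],\qquad \boldsymbol\beta_i\ge\mathbf 0. \tag{2.3}$$

Dropping continuity from the definition of $Q$ gives the same vectors.

We call such vectors *feasible*. Linear programming checks feasibility and finds the $\boldsymbol\beta_i$. Our main result shows that the second step, efficient optimization over the representors, is impossible unless P = NP.

THEOREM 2.1. For $m=2$, deciding whether $s_Q^2\le B$ for a given number $B$ is NP-complete. This remains true when the $\mathbf x_i$ are distinct and all data are integers bounded by a polynomial in $n$.

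The proof turns each isoquant into a path through a layered graph. The layers are vertical stacks of points along a steep parabola, so any choice of one point per stack traces a convex curve. Further points between the stacks detect which pair the curve joins, and their responses penalize the pairs that are not arcs. Each clause of a Boolean formula receives one isoquant, whose path selects an assignment satisfying that clause. The isoquants avoid crossing exactly when they all select the same assignment.

The formula is encoded entirely in the responses, and the design depends only on its size. Hence even unlimited effort spent on tailoring a formulation to the design does not help.

COROLLARY 2.1. (a) Suppose that every bivariate integer design $\mathbf X$ admits a convex QP whose coefficients are affine in $\mathbf y$, whose encoding length is polynomial in that of $\mathbf X$, and whose optimal value is $s_Q^2$ for all $\mathbf y$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.

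(b) Problem (2.1) remains NP-hard for $m=2$ if monotonicity is dropped.

Replacing $(\mathbf x,y)$ by $(-\mathbf x,-y)$ gives the same results for quasi-convex regression.

## 3. LINEAR PROGRAMMING APPROXIMATION

Choose a grid $t_0<\dots<t_J$ that runs from $\min_i y_i$ to $\max_i y_i$ and contains every $y_i$. For $l=1,\dots,J$, let $u_{il}$ be a relaxed indicator of $\theta_i\ge t_l$. Put $e_{il}=1-u_{il}$ if $y_i\ge t_l$, and $e_{il}=u_{il}$ otherwise. Consider

$$\begin{aligned}\min_{\mathbf u}\ &\sum_{i,l}\big|(y_i-t_l)^2-(y_i-t_{l-1})^2\big|\,e_{il}\\ &1\ge u_{i1}\ge\dots\ge u_{iJ}\ge0\qquad\forall i\\ &1-u_{il}\le\sum_{h\in I}(1-u_{hl})\qquad\forall l,\ \forall (i,I).\end{aligned}\tag{3.1}$$

The last constraint is imposed whenever $|I|\le m$ and $\mathbf x_i\in\operatorname{conv}\{\mathbf x_h:h\in I\}+\mathbb R_+^m$.

Given a solution and a threshold $\alpha\in(0,1)$, define the nested sets

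$$U_l=\operatorname{conv}\{\mathbf x_h: y_h\ge t_l,\ 1-u_{hl}\le\alpha/m\}+\mathbb R^m_+. \tag{3.2}$$

The fitted value $\theta_i$ is the largest $t_l$ with $\mathbf x_i\in U_l$, or $t_0$ if there is none. This adapts threshold rounding for covering problems (Hochbaum, 1982) to all levels at once.

THEOREM 3.1. Fix $m\ge2$ and $\delta>0$, and let $r=\lfloor m/2\rfloor$.

(a) For a suitable grid and threshold, (3.1) and (3.2) produce in polynomial time a function in $Q$ whose sum of squares is at most $(m+\delta)s_Q^2$.

(b) If $m\ge6$, approximating $s_Q^2$ within a factor $r-1-\delta$ is NP-hard. If $m\ge4$ and the unique games conjecture holds, the same is true of the factor $r-\delta$.

Unless P = NP, the best factor attainable in polynomial time therefore grows linearly with the number of regressors. Part (b) extends to hypergraphs the idea of placing blocking points on the edges of a polytope, which is used by Abam et al. (2022).

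## 4. IMPOSING HOMOTHETICITY

Let $H$ be the class of functions $f=\varphi\circ h$ on $\mathbb R_+^2$, where $\varphi$ is continuous and increasing, and $h$ is continuous, increasing, concave and homogeneous of degree one. Let $H_2$ consist of the concave members of $H$. Least squares over $H_2$ is CNLS with homotheticity imposed. The class $H$ also allows increasing returns to scale.

THEOREM 4.1. With two regressors:

(a) Computing the infimum of the sum of squares over $H_2$ is NP-hard.

(b) Computing the infimum over $H$ is NP-hard. Under the unique games conjecture, so is approximating it within any constant factor.

Part (a) places an intractable class between two tractable ones, since $H_2$ contains the linearly homogeneous concave functions and consists of concave functions. Part (b) contrasts with the factor $2+\delta$ that Theorem 3.1 gives without homotheticity. Its proof shows that ranking input mixes by productivity contains the minimum feedback arc set problem.

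## 5. CONCLUSIONS AND DISCUSSION

The representation theorem for CNLS supplies both an explicit regression function and an efficient way to compute it. Under quasi-concavity the explicit function survives, but exact computation is NP-hard from two regressors onwards. This gives a formal reason for the use of integer programming. Homothetic regression is NP-hard as well, even when concavity is retained.

These are worst-case results. They do not exclude fast algorithms for typical samples, or other estimators with good statistical properties. The instances for Theorems 3.1(b) and 4.1(a) use repeated design points.

Two questions remain open. The bounds in Theorem 3.1 differ by a factor of about two for large $m$. We also do not know whether factors arbitrarily close to one can be achieved for quasi-concave regression with two or three regressors.

## APPENDIX A: PROOFS

**Proof of Lemma 2.1:** Let $f$ be increasing and quasi-concave, continuous or not. If $\mathbf x_i$ dominates a convex combination of points $\mathbf x_h$, then $f(\mathbf x_i)$ is at least the smallest of the values $f(\mathbf x_h)$. This gives (2.2).

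Conversely, assume (2.2). If the polyhedron in (2.2) is empty, put $\boldsymbol\beta_i=\mathbf 0$. Otherwise separate $\mathbf x_i$ strictly from it. The normal vector $\boldsymbol\beta_i$ is nonnegative because the polyhedron is upward closed. Scale it so that $\boldsymbol\beta_i'(\mathbf x_h-\mathbf x_i)\ge\theta_h-\theta_i$ whenever $\theta_h>\theta_i$.

The $i$th term of (2.3) is then at least $\theta_h$ at every $\mathbf x_h$, with equality for $h=i$. Each term belongs to $Q$, and $Q$ is closed under finite minima. □

The next lemma converts linear optimization with prescribed function values into least squares. A *site* is a point $\mathbf z$ with a weight $w_{\mathbf z}$. Given $\nu$ sites, write $\Lambda(f)=\sum_{\mathbf z}w_{\mathbf z}f(\mathbf z)$. A *pin* is a point or an open segment, together with a numerical label. A function is *$\eta$-pinned* if every pin contains a point at which the function is within $\eta$ of the label.

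LEMMA A.1. Given $A$ and $T,\gamma,\eta>0$, choose a positive integer $M\ge(\nu T^2+1)/(2\gamma)$ and put

$$B=M^2\sum_{\mathbf z}w_{\mathbf z}^2-2MA+\nu T^2.$$

Choose a positive integer $W\ge(B+1)/\eta^2$. Form a data set with one observation $(\mathbf z,Mw_{\mathbf z})$ per site, and $W$ observations on each pin with response equal to its label.

(i) If $f$ equals the label on every pin, $|f|\le T$ at the sites and $\Lambda(f)\ge A$, then its sum of squares is at most $B$.

(ii) If $f$ is not $\eta$-pinned, or if $\Lambda(f)\le A-\gamma$, then its sum of squares is at least $B+1$.

**Proof:** The sites contribute $M^2\sum w_{\mathbf z}^2-2M\Lambda(f)+\sum f(\mathbf z)^2$. This proves (i). If $\Lambda(f)\le A-\gamma$, the same expression is at least $B-\nu T^2+2M\gamma\ge B+1$. If $f$ is not $\eta$-pinned, some pin contributes at least $W\eta^2\ge B+1$. □

**Proof of Theorem 2.1:** Condition (2.2) is preserved when a common increasing map is applied to all $\theta_i$. The feasible set is therefore a finite union of closed polyhedral cones, and the minimum is attained. At a minimizer each distinct fitted value can be moved slightly in either direction, so it equals the mean of the corresponding responses. This gives a certificate of polynomial length, and the problem is in NP.

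For hardness we reduce from satisfiability (Karp, 1972). Take a formula in conjunctive normal form with $k$ clauses and $v$ variables. Put $S=2v$ and $R=4k+3$.

*Step 1: a layered graph.* The layers are $s=0,\dots,S$, each with heights $0,\dots,R-1$. A state $(b,j,c)$, where $b,c\in\{0,1\}$ and $1\le j\le k$, has height $2kb+2j+c$. Distinct states have distinct heights, all in $[2,R-2]$. Layer 0 uses only the states $(0,j,0)$. For each variable $i=1,\dots,v$ there are two groups of arcs.

- From layer $2i-2$ to layer $2i-1$, join $(b,j,c)$ to $(b',j,c')$ for both values of $b'$. Here $c'=1$ exactly when $c=1$ or the value $b'$ of variable $i$ satisfies clause $j$.
- From layer $2i-1$ to layer $2i$, join $(b,j,c)$ to $(1-b,j,c)$. For $i=v$, keep only the arcs with $c=1$.

A path that starts at height $2j$ and reaches layer $S$ corresponds to an assignment satisfying clause $j$. We identify a path with its sequence of heights, and claim:

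$$\text{the formula is satisfiable}\iff\text{there are such paths }P_1\le\dots\le P_k\text{ starting at }2,4,\dots,2k. \tag{A.1}$$

Paths that use a common assignment are ordered, because $2j+c<2(j+1)$. Conversely, every state with $b=1$ lies above every state with $b=0$. In an ordered family the bit $b$ is thus increasing in $j$, both in layer $2i-1$ and, after complementation, in layer $2i$. It is therefore constant in $j$, so all paths use the same assignment. (Passing information through order constraints is familiar from grid tiling; see Marx and Sidiropoulos, 2014.)

*Step 2: sites and pins.* For real $p$, put $\mathbf a_{s,p}=(s,\ R(S-s)^2+p)$. The *layer sites* are the $\mathbf a_{s,p}$ with $0\le s\le S$ and $p\in\{0,\dots,R-1\}$. The *link sites* are

$$\mathbf b_{s,Rp+q}=\frac{R\,\mathbf a_{s,p}+\mathbf a_{s+1,q}}{R+1},\qquad 0\le s<S,\quad p,q\in\{0,\dots,R-1\}. \tag{A.2}$$

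For fixed $s$, the points $\mathbf b_{s,0},\dots,\mathbf b_{s,R^2-1}$ lie in ascending order on one vertical line.

For $\ell\in\{0,\dots,R^2\}$, let $\chi_s(\ell)=0$ if $\ell=Rp+q$ for an arc from height $p$ in layer $s$ to height $q$ in layer $s+1$. Let $\chi_s(\ell)=1$ otherwise. In particular $\chi_s(0)=\chi_s(R^2)=1$. Give $\mathbf a_{s,p}$ the weight $R\,1\{s<S\}+1\{s>0\}$, and give $\mathbf b_{s,\ell}$ the weight $\chi_s(\ell+1)-\chi_s(\ell)-1$. The absolute weights sum to at most $\Omega=\nu(R+1)$.

The pins are the following disjoint vertical segments:

- source pins $\{\mathbf a_{0,p}:2j<p<2j+1\}$ with label $j$, for $j=0,\dots,k$;
- top pins $\{\mathbf a_{s,p}:R-2<p<R-1\}$ with label $k$, for $s=0,\dots,S$;
- the outer pin $\{0\}\times(-1,0)$ with label $0$, which every site dominates;
- the outer pin $\{S\}\times(RS^2+R,\ RS^2+R+1)$ with label $k$, which dominates every site.

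*Step 3: an identity.* Let $f$ be increasing. Let $N_s(t)$ count the sites $\mathbf a_{s,p}$ at which $f<t$, and let $L_s(t)$ count the sites $\mathbf b_{s,\ell}$ at which $f<t$. In each stack these are the lowest sites. The link weights telescope, so

$$\Gamma(t):=\sum_{s=0}^{S-1}\big[RN_s(t)+N_{s+1}(t)-L_s(t)+\chi_s(L_s(t))\big]=S+\sum_{\mathbf z:f(\mathbf z)<t}w_{\mathbf z}. \tag{A.3}$$

Taking $t$ large gives $S+\sum_{\mathbf z}w_{\mathbf z}=S(R+1)$. Let $\bar f$ be $f$ truncated to $[0,k]$, and put $A=kS(R+1)$. Integrating (A.3) yields

$$\int_0^k\Gamma(t)\,dt=A-\Lambda(\bar f). \tag{A.4}$$

*Step 4: satisfiable formulas.* For a path $P=(p_0,\dots,p_S)$, the sequence $R(S-s)^2+p_s$ has first differences at most $-R+(R-1)<0$. Its second differences are at least $2R-2(R-1)>0$. The polygonal line through the points $\mathbf a_{s,p_s}$ is thus decreasing and convex. Over $[0,S]$ it is the lower boundary of

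$$U(P)=\operatorname{conv}\{\mathbf a_{s,p_s}:0\le s\le S\}+\mathbb R_+^2.$$

Take ordered paths as in (A.1). The sets $U(P_j)$ are nested, so $f=\sum_j1_{U(P_j)}$ is increasing and quasi-concave. It takes values in $[0,k]$ and equals the label on every pin.

For $t\in(j-1,j]$, write $P_j=(p_0,\dots,p_S)$. Then $N_s(t)=p_s$ and $L_s(t)=Rp_s+p_{s+1}$, so $\Gamma(t)=0$. By (A.4), $\Lambda(f)=A$.

*Step 5: unsatisfiable formulas.* Put $\eta=1/(10k\Omega)$, and let $f\in Q$ be $\eta$-pinned.

For $t\le k-\eta$, the top pins give $N_s(t)\le R-1$ for every $s$. Hence $f\ge t$ at each site $\mathbf a_{s,N_s(t)}$. Quasi-concavity and (A.2) imply

$$L_s(t)\le RN_s(t)+N_{s+1}(t).$$

Each bracket in (A.3) is therefore a nonnegative integer. It vanishes only if $(N_s(t),N_{s+1}(t))$ is an arc.

Fix $\tau\in(\eta,1-\eta)$ and let $t_j=j-1+\tau$, for $j=1,\dots,k$. The source pins give $2j-1\le N_0(t_j)\le2j+1$. Arcs leave layer 0 only at even heights. So if $\Gamma(t_j)=0$, the numbers $N_s(t_j)$ form a path starting at $2j$. If this held for every $j$, the paths would be ordered, because $N_s(t)$ increases with $t$. That contradicts (A.1). Consequently $\sum_j\Gamma(t_j)\ge1$.

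The levels in $[0,k]$ not covered by this argument have measure $2k\eta$, and $\Gamma\ge-\Omega$ everywhere. The outer pins give $|f-\bar f|\le\eta$ at all sites. By (A.4),

$$\Lambda(f)\le A-(1-2\eta)+2k\eta\Omega+\eta\Omega\le A-\tfrac12 .$$

*Step 6: the data.* Apply Lemma A.1 with $T=k$, $\gamma=1/2$ and $M=\nu k^2+1$. Since $B+1\le M^2\Omega^2$, we may take $W=(MΩ/\eta)^2$. Place the observations on each pin at spacing $1/(W+1)$.

By Step 4 and Lemma 2.1, a satisfiable formula gives $s_Q^2\le B$. By Step 5, an unsatisfiable formula gives $s_Q^2\ge B+1$. Multiplying all coordinates by $(R+1)(W+1)$ makes them integers without changing $s_Q^2$. The design points are distinct, all numbers are polynomially bounded, and the design depends only on $k$ and $v$. □

**Proof of Corollary 2.1:** (a) For formulas of a given length, take as advice the QPs of the polynomially many designs in Step 6. Substitute the responses and solve the relevant QP in polynomial time (Kozlov et al., 1979). Comparing its value with $B$ decides satisfiability.

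(b) Without monotonicity, Lemma 2.1 holds with $\mathbb R^m_+$ and the sign constraints deleted. Translate the design of Theorem 2.1 into $\mathbb R_+^2$ and apply $\pi(\mathbf x)=\mathbf x/(1+x_1+x_2)$. Let $\mathbf e_1,\mathbf e_2$ be the unit vectors. For any set $K$ of design points,

$$\mathbf x_i\in\operatorname{conv}K+\mathbb R_+^2\iff\pi(\mathbf x_i)\in\operatorname{conv}(\pi(K)\cup\{\mathbf e_1,\mathbf e_2\}).$$

Indeed, both sides say that $(\mathbf x_i,1)$ lies in the cone generated by $K\times\{1\}$, $(\mathbf e_1,0)$ and $(\mathbf e_2,0)$.

Add observations at $\mathbf e_1$ and $\mathbf e_2$ with response $\max_iy_i+2|B|+1$. In any fit with sum of squares at most $B$, the values at these two points exceed all other fitted values. By the equivalence above, such a fit exists if and only if the original instance has $s_Q^2\le B$. □

**Proof of Theorem 3.1:** (a) Scale the responses to integers. If $\mathbf y$ is feasible, return it. Otherwise (2.2) fails for $\mathbf y$ at some $i$. Every feasible $\boldsymbol\theta$ then has $\theta_i\ge\theta_h$ for some $h$ with $y_h\ge y_i+1$, so $s_Q^2\ge1/2$.

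Fix a rational $\rho>0$ with $m(1+3\rho)^2\le m+\delta$. Let the grid consist of the $y_i$ and all numbers $y_i\pm(\rho/n)(1+\rho)^j$, $j=0,1,\dots$, that lie in the range of the responses. It has polynomial size.

Round an optimal vector to the nearest grid points, breaking ties downwards. This is a common increasing map, so it preserves feasibility. It moves $\theta_i$ by at most $\rho|\theta_i-y_i|+\rho/n$. The residual norm after rounding is therefore at most $(1+\rho)s_Q+\rho\le(1+3\rho)s_Q$.

The indicators of a feasible grid vector satisfy the constraints of (3.1), and the objective telescopes to its sum of squares. Hence the value of (3.1) is at most $(1+3\rho)^2s_Q^2$. For fixed $m$ the program has polynomial size.

Now draw $\alpha$ uniformly from $(0,1)$. The sets (3.2) are nested, convex and upward closed, so the resulting vector is feasible. There are two kinds of error at level $l$.

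- If $y_i\ge t_l$ and $\mathbf x_i\notin U_l$, then $\alpha<me_{il}$. This has probability at most $me_{il}$.
- If $y_i<t_l$ and $\mathbf x_i\in U_l$, then $\mathbf x_i$ dominates a boundary point of the convex hull in (3.2). By Carathéodory's theorem, that point is a convex combination of at most $m$ generators. The last constraint of (3.1) gives $1-u_{il}\le\alpha$. This has probability $e_{il}$.

The expected sum of squares is thus at most $m$ times the value of (3.1). As $\alpha$ varies, the sets change at no more than $nJ$ thresholds. Try all cases, keep the best, and construct the function by Lemma 2.1.

(b) We use two results on the minimum size $\tau$ of a vertex cover in an $r$-uniform hypergraph. For $r\ge3$, approximating $\tau$ within $r-1-\delta$ is NP-hard (Dinur et al., 2005). For $r\ge2$, approximating it within $r-\delta$ is NP-hard under the unique games conjecture (Khot and Regev, 2008). Both hold for every $\delta>0$.

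Let the vertices be $1,\dots,V$, and put $C=(V+1)^{2r}+1$. Define

$$\mathbf x(t)=\Big(t,t^2,\dots,t^{2r-1},\ t^{2r}-C\sum_{j=1}^{2r-1}t^j\Big),$$

and append a zero coordinate if $m$ is odd.

Let $e$ be a hyperedge, or a single vertex repeated $r$ times, and let $\mathbf z_e$ be the mean of the $\mathbf x(a)$ over $a\in e$. The monic polynomial $\prod_{a\in e}(t-a)^2$ has coefficients smaller than $C$ in absolute value. It therefore equals $\lambda_e(\mathbf x(t))$ for an affine function $\lambda_e$ with positive slopes in the first $2r$ coordinates.

Suppose $\mathbf z_e$ dominates a convex combination $\mathbf p$ of the points $\mathbf x(1),\dots,\mathbf x(V)$. Then $0\le\lambda_e(\mathbf p)\le\lambda_e(\mathbf z_e)=0$. Hence $\mathbf p=\mathbf z_e$, and only vertices of $e$ occur in the combination. Their points are affinely independent, so *every vertex of $e$ occurs with positive weight*.

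Take one observation $(\mathbf x(a),1)$ per vertex and $V^3$ observations $(\mathbf z_e,0)$ per hyperedge. Given a vertex cover, fit the value 1 at the vertices outside it and 0 at all other observations. The italicized property gives (2.2), so $s_Q^2\le\tau\le V$.

An optimal fit is consequently at most $1/V$ at each $\mathbf z_e$. By quasi-concavity, the vertices with fitted value at most $1/V$ form a cover. Thus

$$(1-1/V)^2\,\tau\le s_Q^2\le\tau,$$

and both hardness results transfer. □

**Proof of Theorem 4.1:** (a) It is NP-hard to decide whether a graph has a cut with at least $\kappa$ edges (Garey et al., 1976). Let the graph have $V$ vertices and $E\ge\kappa$ edges. We may assume that $D=V+E$ is large. Put

$$N=D^3,\qquad \mu=N^{-3},\qquad \eta=N^{-6},\qquad q(t)=t-\mu t^2.$$

Write $\sigma_j=q(j+1)-q(j)$ and $c_j=(q(j)+q(j+1))/2$. Then $\sigma_{j\pm1}=\sigma_j\mp2\mu$. Comparison with the adjacent chords gives the following fact.

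(F) Suppose a concave function is within $\rho$ of $q$ at $j-1,j,j+1,j+2$. Then its difference quotients on $[j,j+1]$ are within $2\mu+2\rho$ of $\sigma_j$, and its value at $j+1/2$ lies in $[c_j-\rho,\ c_j+\mu+2\rho]$.

*Construction.* Put $\mathbf z_j=(j,1)/q(j)$. For $j=1,\dots,2N$, pin the point $j\mathbf z_1$ with label $q(j)$ and the point $\mathbf z_j$ with label $q(1)$.

For each vertex $a=1,\dots,V$, put $i_a=N+2a$ and $\mathbf d_a=(i_a+1/2,\ 1)/c_{i_a}$. Replace each edge by two opposite arcs, number the arcs $e=1,\dots,2E$, and put $j_e=N+2e$ and $t_e=j_e+1/2$. An arc $e$ from $a$ to $b$ creates the site $t_e\mathbf d_a$ with weight $1/(\sigma_{j_e}t_e)$ and the site $t_e\mathbf d_b$ with the opposite weight. Note that $N\le c_{i_a}\le N+O(D)$ and $\sigma_{j_e}=1-O(N^{-2})$.

For $f=\varphi\circ h$, write $h_a=h(\mathbf d_a)$. Let $\Delta_e$ be the difference quotient of $\varphi$ between $t_eh_a$ and $t_eh_b$, and set $\Delta_e=\sigma_{j_e}$ if these points coincide. The differences $h_a-h_b$ cancel over opposite arcs, so

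$$\Lambda(f)=\sum_{e=(a,b)}\frac{\Delta_e-\sigma_{j_e}}{\sigma_{j_e}}\,(h_a-h_b). \tag{A.5}$$

Let $\kappa^*$ be the size of a maximum cut.

*Upper bound.* Let $f\in H_2$ be $\eta$-pinned. It is not constant on the ray through $\mathbf z_1$, so we may normalize $h(\mathbf z_1)=1$. Then $\varphi(t)=f(t\mathbf z_1)$ is concave and within $\eta$ of $q$ at $1,\dots,2N$. Its slopes on $[0,2]$ are at least $\varphi(3)-\varphi(2)\ge1/2$. Since $|\varphi(h(\mathbf z_j))-\varphi(1)|\le2\eta$, it follows that $|h(\mathbf z_j)-1|\le4\eta$.

The concave function $\psi(t)=h(t,1)$ is therefore within $\rho=8N\eta$ of $q$ at $1,\dots,2N$. By (F), all $h_a$ lie in the interval

$$[\,1-\rho/N,\ 1+(\mu+2\rho)/N\,].$$

Each threshold in this interval defines a cut. Integrating over thresholds bounds the sum of $|h_a-h_b|$ over all arcs by $2\kappa^*(\mu+3\rho)/N$. Moreover, $t_eh_a$ and $t_eh_b$ lie in $[j_e,j_e+1]$, so (F) gives $|\Delta_e-\sigma_{j_e}|\le2\mu+2\eta$. By (A.5),

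$$\Lambda(f)\le\frac{4\mu^2}{N}\,\kappa^*\,(1+O(D/N)). \tag{A.6}$$

*Lower bound.* Let $\bar q$ be the linear interpolant of $q$ at $0,1,\dots,2N$, continued linearly to the right. We add triangular bumps to $\bar q$ on non-adjacent unit intervals. Concavity and monotonicity are preserved whenever the bump slopes lie in $[-2\mu,2\mu]$.

To obtain $\psi$, add a symmetric bump of height $\mu$ on $[i_a,i_a+1]$ for each vertex $a$ on one side of a maximum cut. Then $\psi$ is a minimum of affine functions with nonnegative slopes and intercepts. Hence $h(\mathbf x)=x_2\psi(x_1/x_2)$ extends to a minimum of linear forms with nonnegative coefficients. We have $h_a=1+\mu/c_{i_a}$ on the chosen side and $h_a=1$ on the other. In particular, $t_eh_a\in[t_e,t_e+2\mu]$ for all $a$ and $e$.

To obtain $\varphi$, add for each arc $e=(a,b)$ a bump on $[j_e,j_e+1]$ with descending slope $-2\mu$.

- If $h_a>h_b$, put its apex at $t_e+2\mu$. Its ascending slope is then $2\mu(1-4\mu)/(1+4\mu)$.
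- Otherwise, put its apex at $t_e$.

In both cases the term of $e$ in (A.5) is at least $2\mu(1-8\mu)|h_a-h_b|$. The function $f=\varphi\circ h$ belongs to $H_2$, equals every pin label and is bounded by $2N$ at the sites. It satisfies

$$\Lambda(f)\ge\frac{4\mu^2}{N}\,\kappa^*\,(1-O(D/N)). \tag{A.7}$$

*Conclusion.* We have $\kappa^*D/N\le1/D$. For large $D$, (A.6) and (A.7) therefore allow us to apply Lemma A.1 with

$$A=\frac{4\mu^2}{N}\Big(\kappa-\frac13\Big),\qquad\gamma=\frac{4\mu^2}{3N},\qquad T=2N.$$

The resulting data set has polynomial size. The infimum over $H_2$ is at most $B$ if $\kappa^*\ge\kappa$, and at least $B+1$ otherwise.

(b) Take a loopless directed graph with vertices $1,\dots,V$ and arcs $1,\dots,E$. Let $\tau$ be the smallest number of arcs whose deletion leaves no directed cycle. Computing $\tau$ is NP-hard (Karp, 1972). Under the unique games conjecture, so is approximating it within any constant factor (Guruswami et al., 2011).

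Put $\mathbf d_a=(a,1/a)$. For arc $e$ from $a$ to $b$, create the two observations $(e\,\mathbf d_a,\ 2e-1)$ and $(e\,\mathbf d_b,\ 2e+1)$. We show that the minimum sum of squares over $H$ is exactly $2\tau$.

For any $f=\varphi\circ h\in H$, the arcs with $h(\mathbf d_a)<h(\mathbf d_b)$ contain no directed cycle. Each of the remaining arcs has $f(e\,\mathbf d_a)\ge f(e\,\mathbf d_b)$ and so contributes at least 2. There are at least $\tau$ such arcs.

Conversely, order the vertices so that exactly $\tau$ arcs point backwards. Put $\rho=1/(2V^2E)$, and choose numbers $h_a\in[1,1+\rho]$ that increase strictly along this order. The linear forms $\lambda_a(\mathbf x)=(x_1/a+ax_2)/2$ satisfy

$$\lambda_a(\mathbf d_b)=1+\frac{(a-b)^2}{2ab},$$

which is at least $1+\rho$ when $a\ne b$. Hence $h=\min_ah_a\lambda_a$ has $h(\mathbf d_a)=h_a$ for every $a$.

The two values $eh_a$ and $eh_b$ of arc $e$ lie in $[e,e+1)$. Let $\varphi$ take the values $2e-1$ and $2e+1$ there if the arc points forwards, and the common value $2e$ otherwise. These prescriptions are increasing, so linear interpolation gives an admissible $\varphi$. The sum of squares of $\varphi\circ h$ is $2\tau$. □
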